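# Strategy-Proof Field Service Routing with Few Bids: The Threshold 2 − 1/K for Linear Metric Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the decentralized field service routing problem, a company outsources $N$ tasks to $K$ contractors who keep their pre-committed tasks private. A complete combinatorial auction is efficient and strategy-proof, but it requires exponentially many bids. This study determines how efficient a strategy-proof mechanism can be with fewer bids. We assume that $K\ge2$ is fixed, travel times form a metric, costs are linear, the working day is not limited, and the company learns about the contractors only through bids.

Under these assumptions, the threshold for the worst-case ratio to the cost of a central planner is exactly $2-1/K$. A single auction of task clusters comes within any $\varepsilon>0$ of this ratio with a number of bids independent of $N$. Improving on it by $\varepsilon$ requires $2^{\Omega(N)}$ bids, for every randomized strategy-proof mechanism and every payment rule.

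The lower bound uses a non-Euclidean road network. It holds even if the marginal cost of each task varies by at most an arbitrarily small constant $\gamma$, although single-task bids then identify a nearly optimal allocation. On that network, beating the threshold with polynomially many bids forces a gain from speculation of order $\gamma^2N$, and this order is attained.

## 1. Introduction

A contractor who already has customers in some area can serve additional customers there cheaply. A company that outsources its field service would like to exploit such savings, but it does not see the contractors' other commitments. It can ask for bids on bundles of tasks. However, each bid requires solving a routing problem, and the contractors may not bid honestly.

Avraham, Raviv and Khmelnitsky (2017) introduce this setting as the Decentralized Field Service Routing Problem (DFSRP). They replace the complete Vickrey–Clarke–Groves (VCG) auction by a sequence of small auctions, which come within a few percent of the optimum in their experiments. When travel is negligible, they bound the gap from the optimum by a quantity independent of $N$. Their mechanisms are not strategy-proof, and they leave the effect of speculation to future research. We ask how much efficiency survives when speculation must be ruled out and the number of bids must remain moderate.

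Lagoudakis et al. (2005) prove constant ratios for sequential routing auctions among robots that do not act strategically. Bärtschi et al. (2017) design truthful delivery mechanisms for agents with private cost rates. Gansterer et al. (2019) study the cost of incentive compatibility in auctions among carriers.

The closest lower bounds concern combinatorial auctions, where a request for a bid is called a value query. Dughmi et al. (2009) show, under a complexity assumption, that for several valuation classes a welfare fraction of $1/K$ cannot be exceeded in polynomial time. Their result is restricted to certain VCG-based mechanisms.

Dobzinski (2011) and Dughmi and Vondrák (2011) remove this restriction for submodular bidders in the value query model. The latter cover mechanisms that are truthful in expectation and exclude a small inverse power of the number of items. These results do not concern routing costs. For truthfulness in expectation, they also do not give a sharp bound for a given number of bidders.

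Roughgarden et al. (2017) ask which guarantees survive small perturbations of the valuations. They observe that nearly additive valuations are easy when incentives are ignored. Mu'alem and Schapira (2007) obtain the number $2-1/K$ as a lower bound for truthful makespan scheduling. That bound has a different source, since it holds with unlimited information.

To the best of our knowledge, no sharp bound was known for strategy-proof bidding in the DFSRP. For fixed $K$, and in the model of Section 2, the contributions of this study are:

1. A deterministic strategy-proof auction with ratio $2-1/K+\varepsilon$ and $2^{O(K/\varepsilon)}$ bids (Proposition 1).
2. A matching lower bound: ratio $2-1/K-\varepsilon$ requires $2^{\Omega(N)}$ bids, even with randomization and nearly additive costs (Proposition 2). This is the main result.
3. The order of the unavoidable gain from speculation on the lower-bound network, and an extension to overtime (Propositions 3 and 4).
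4. A welfare barrier of $1/K$ for all truthful-in-expectation auctions with subexponentially many value queries, even for nearly additive bidders (Proposition 5).

Section 2 defines the model. Section 3 presents the auction, and Section 4 proves the lower bound. Section 5 gives the extensions, and Section 6 concludes.

## 2. Problem Definition

### 2.1 Problem setting

The company owns a set $T$ of $N$ tasks. Each of $K\ge2$ contractors has a depot and a private finite set of pre-committed tasks. Travel times are symmetric and satisfy the triangle inequality. One unit of travel costs one unit of money, including mileage and wages.

Let $\ell_k(S)$ be the length of a shortest closed route through the depot of contractor $k$, its pre-committed tasks, and a bundle $S\subseteq T$. Its true *bid* for $S$ is the added cost

$$b_k(S)=\ell_k(S)-\ell_k(\emptyset).$$

There is no limit on the working day and, until Section 5.2, no overtime premium. Service times are set to zero. Positive service times would add the same amount to the cost of every allocation, so Proposition 1 also holds with them.

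A *mechanism with $Q$ bids* knows the locations of the company's tasks and of the depots. It asks at most $Q$ questions of the form "what is $b_k(S)$?", possibly adaptively and at random. It then outputs a partition $(S_1,\dots,S_K)$ of $T$ and payments with finite expectations. Its computation is unrestricted.

The sequential auctions and the task exchanges of Avraham et al. fit this description, because they use only differences of bids. Their sequential negotiation does not, because there a contractor selects a bundle at posted prices.

For a vector $c\in\mathbb R^T$, we write $c(S)=\sum_{x\in S}c_x$.

### 2.2 Performance measures

The total cost of an allocation is $Z=\sum_k\ell_k(S_k)$, and $Z^*$ is its minimum over all allocations. The *ratio* of a mechanism is the supremum over instances of $\mathbb E Z/Z^*$ under truthful bidding. A ratio $R$ corresponds to a *price of decentralization* of $1-1/R$.

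The profit of contractor $k$ is its payment minus $b_k(S_k)$. Consider a class of contractors. A mechanism has *speculative gain at most $r$* on this class if, whenever all contractors belong to it and the others bid truthfully, no contractor can increase its expected profit by more than $r$ by answering as another member of the class.

We call the mechanism *strategy-proof* if $r=0$. This is truthfulness in expectation, so our lower bounds also apply to deterministic and dominant-strategy mechanisms.

## 3. The Solution Mechanism

The following auction sells clusters of tasks as indivisible lots, all at the same time. Fix $\varepsilon>0$ and let $m=K+\lceil 2(K-1)/\varepsilon\rceil$.

**Step 1 – Clustering.** Run the algorithm of Kruskal (1956) on $T$, and stop when at most $m$ components remain. These are the clusters.

**Step 2 – Bidding.** Each contractor bids on every union of clusters.

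**Step 3 – Winners and payments.** Choose an allocation of whole clusters that minimizes the sum of bids. Pay each contractor its winning bid plus the amount by which this minimum would rise in its absence.

**Proposition 1.** *The auction uses at most $K2^m$ bids, is strategy-proof, gives each truthful contractor a non-negative profit, and has ratio at most $2-1/K+\varepsilon$.*

**Proof.** The clusters do not depend on the bids. Hence this is a VCG mechanism over a fixed set of allocations, which gives the incentive and profit claims (Nisan and Ronen 2007). If $N\le m$, the auction is optimal, so assume $N>m$.

Let $t$ be the length of the last edge added in Step 1. All added edges have length at most $t$, and tasks in different clusters are at distance at least $t$. Fix an optimal solution with route lengths $\ell_1^*,\dots,\ell_K^*$, and choose one representative from each cluster. A route through $j$ representatives has length at least $(j-1)t$. Therefore $Z^*\ge(m-K)t$.

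Link two contractors if some added edge joins tasks that they serve in the optimal solution. The links divide the contractors into connected groups, and the tasks served by a group form a union of clusters. Give this union to the member with the longest optimal route.

For a group of $g$ contractors, their optimal routes together with $g-1$ doubled linking edges form a connected Eulerian graph. Its length bounds the cost of the chosen member. Every other member $j$ has cost $\ell_j(\emptyset)\le\ell_j^*$. The auction does at least as well as this allocation, so

$$Z\le 2Z^*-\max_k\ell_k^*+2(K-1)t\le\Big(2-\frac1K+\frac{2(K-1)}{m-K}\Big)Z^*.\qquad\blacksquare$$

## 4. A Matching Lower Bound

The public part of our instances is a *star*. All depots are at a hub $o$, and each task lies at the end of its own spoke of length $1/2$. Pre-committed tasks may lie on the spokes or on additional roads, provided that these roads do not shorten the distances in the star. Thus no task adds more than 1 to any route.

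A contractor is *$\gamma$-additive* if

$$|b(S\cup\{x\})-b(S)-b(\{x\})|\le\gamma\qquad\text{for all }S\subseteq T,\ x\in T\setminus S.$$

**Proposition 2.** *For every $K\ge2$ and $\varepsilon>0$ there is $a>0$ such that the following holds for every $\gamma\in(0,a]$ and all sufficiently large $N$. Suppose that a mechanism for the star uses at most $\exp(a\gamma^2N)$ bids and has speculative gain at most $a\gamma^2N$ on the $\gamma$-additive contractors. Then on some instance with exactly additive bids,*

$$\mathbb E Z\ge(2-1/K-\varepsilon)Z^*.$$

*The proof uses only contractors with $O(N)$ pre-committed tasks and $\ell(T)\le2N$.*

A route from the hub through $j$ tasks has length at least $j$, so $Z^*\ge N$. The additive gap is therefore linear in $N$. In particular, no strategy-proof mechanism with subexponentially many bids extends the $N$-independent gap of Avraham et al. to instances with travel.

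The proof has three parts. We first construct contractors with a second route plan that few bids cannot detect. Their existence implies that small random changes in a contractor's costs can hardly raise its expected profit, and we extend this to large changes. Finally, we show that this prevents the mechanism from directing tasks to the contractors who serve them cheaply.

### 4.1 Contractors with one or two route plans

For $c\in[0,1]^T$, place a pre-committed task on each spoke $x$ at distance $(1-c_x)/2$ from the hub. Then

$$\ell(S)=N-c(T)+c(S),\qquad b(S)=c(S).\tag{1}$$

We call this the *additive contractor $c$*.

The next construction adapts two classical ideas: the exclusive-or gadget of Garey et al. (1976), and the use of an expander to keep copies of a variable consistent (Papadimitriou and Yannakakis 1991). We need the following fact (Bollobás 1988). There is a constant $D$ such that, for all large $N$, some graph $(T,E)$ of maximum degree at most $D$ satisfies

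$$\operatorname{cut}(X)\ge\min\{|X|,N-|X|\}\qquad\text{for all }X\subseteq T.\tag{2}$$

Here $\operatorname{cut}(X)$ is the number of edges leaving $X$.

**Lemma 1.** *There is an absolute constant $C$ with the following property. Let $N$ be large, $0<\delta\le\gamma\le1/4$, $c\in(\gamma,1-\gamma)^T$ and $\xi\in[-\gamma,\gamma]^T$. Then there is a $\gamma$-additive contractor with at most $CN$ pre-committed tasks and $\ell(T)\le(1+C\gamma)N$ whose bids are*

$$b_\xi(S)=c(S)+\min\{0,\ \xi(S)+\delta N\}.\tag{3}$$

**Proof.** Let $n=6(D+1)$ and $\Lambda=(6n+4)\gamma$.

*The network.* For each task $x$, build a *switch* with vertices $u_i,v_i,w_i$, $i\in\mathbb Z_n$. Its inner edges are $u_iv_i$, $v_iw_i$ and $w_iw_{i+1}$ for all $i$, and $u_iu_{i+1}$ for $i$ not divisible by 3. They have length $2\Lambda$, except that $w_0w_1$ has length $2\Lambda+\delta$.

An index $i$ divisible by 3 is a *gap*, with *first port* $u_i$ and *second port* $u_{i+1}$. There are $D+1$ gaps of each parity $\sigma\in\{0,1\}$. Add the following outer edges.

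- A *hub edge* of length $\Lambda$ joins every port to $o$.
- For each $\sigma$, a *task edge* of length $\Lambda+\frac12-\gamma+\sigma\xi_x$ joins $x$ to the first port of a gap of parity $\sigma$ in switch $x$.
- For each $xy\in E$ and each $\sigma$, a *coupling edge* of length $2\Lambda-2\gamma$ joins first ports of gaps of parity $\sigma$ in switches $x$ and $y$.

Choose the ports so that each meets at most one task or coupling edge. Task edges have length at least $1/2$, so the distances in the star are unchanged.

The pre-committed tasks are all the switch vertices and, on each spoke $x$, the point at distance $(1-c_x-\gamma)/2$ from $o$. A route for $S$ is a connected multigraph with even degrees that contains $o$, $S$ and all these tasks.

*The two modes of a switch.* Fix a route. The degrees in switch $x$ sum to $6n+2e_x$ for some integer $e_x\ge0$. Call the switch *regular* if $e_x=0$, that is, if all its degrees equal 2.

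By connectivity, a regular switch contains no doubled inner edge and no cycle of the route. Hence each path $u_iv_iw_i$ is used once, and the used edges $w_iw_{i+1}$ form a perfect matching of the $w$-cycle. Say that the switch is in *mode $\sigma$* if these are the edges with $i\not\equiv\sigma\pmod2$. For such $i$, no edge $u_iu_{i+1}$ is used, as it would close a 6-cycle.

Now let $i\equiv\sigma\pmod 2$. If $i$ is not a gap, one of $u_i,u_{i+1}$ is not a port, so the edge between them must be used. If $i$ is a gap, each of its ports uses exactly one outer edge, once. Thus outer edges are used exactly at the gaps of parity $\sigma$. The used inner edges form $D+1$ paths that cover the switch, each joining a second port to a first port. The edge $w_0w_1$ is used exactly in mode 1.

*A lower bound on the route.* Subtract $\Lambda$ from the length of an edge for each of its ends in a switch, and charge it to that switch. Switch $x$ is charged $6n\Lambda+2\Lambda e_x$. A coupling edge is left with length $-2\gamma$, and a task edge with $\frac12-\gamma+\sigma\xi_x$.

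Let $h_x$ be the remaining length that the route spends on the spoke and the task edges of $x$. Define

$$h_x(\sigma)=1-c_x-\gamma+\mathbf 1_{x\in S}\,(c_x+\sigma\xi_x)\ \le\ 1-\gamma+\sigma\xi_x\ \le\ 1.$$

If no task edge of $x$ is used, the required part of the spoke is traversed at least twice. Then $h_x\ge h_x(\sigma)$ for both values of $\sigma$. If task edges are used exactly once, with parity $\sigma$, even degrees force a traversal of the whole spoke. Then $h_x\ge1-\gamma+\sigma\xi_x$. If they are used at least twice, $h_x\ge1-4\gamma$.

Consequently, $h_x\ge h_x(\sigma)$ for a regular switch in mode $\sigma$, and $h_x\ge h_x(0)-4\gamma$ for an irregular switch. The coupling edges at an irregular switch save at most $2\gamma(6n+2e_x)$. Its extra charge pays for both losses, since for $e_x\ge1$,

$$2\Lambda e_x\ge4\gamma+2\gamma(6n+2e_x).$$

Between two regular switches, an edge of $E$ saves at most $2\gamma$ if their modes agree, and nothing otherwise. Let $X$ be the set of regular switches in mode 1. We conclude that the route has length at least

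$$F(X)=F_0+c(S)+\xi(S\cap X)+\delta|X|+2\gamma\operatorname{cut}(X),$$

where $F_0=6n\Lambda N+\sum_x(1-c_x-\gamma)-2\gamma|E|$.

If $|X|\le N/2$, then (2) gives $F(X)-F(\emptyset)\ge\gamma|X|\ge0$. Otherwise it gives $F(X)-F(T)\ge(\gamma-\delta)(N-|X|)\ge0$. Hence $\ell(S)\ge\min\{F(\emptyset),F(T)\}$.

*Attaining the bound.* Put all switches in the same mode $\sigma$, and use all coupling edges of parity $\sigma$. For $x\in S$, use its spoke and its task edge of parity $\sigma$ once each. For $x\notin S$, go from the hub to the pre-committed point on its spoke and back. All remaining ports of gaps of parity $\sigma$ use their hub edges.

All degrees are even. The multigraph is connected, because every path in a switch has a second port joined to the hub. Its length is $F(\emptyset)$ for $\sigma=0$ and $F(T)$ for $\sigma=1$.

Thus $\ell(S)=F_0+b_\xi(S)$, which proves (3). Every marginal cost of $x$ lies between $c_x$ and $c_x+\xi_x$, so the contractor is $\gamma$-additive. The size bounds hold with $C=6n(6n+4)$. ∎

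The networks of different contractors can be attached to the same star without affecting one another's routes. Only finitely many are used below. The entire road map may therefore be public, with only the locations of the pre-committed tasks kept private.

### 4.2 The profit of a single contractor

Fix $\theta\in(0,1/8]$, to be chosen in Section 4.3, and set

$$\eta=\frac{\theta^3}{20K},\qquad a=\min\Big\{\frac{\eta^6}{4},\frac1C\Big\},\qquad\delta=\eta^3\gamma^2.$$

Consider a mechanism as in Proposition 2. Then $\gamma<\theta$, and its speculative gain $r$ satisfies $r\le\delta N\le\eta N/2$.

Fix one contractor, and fix additive bids for the others. Let $\pi(b)$ be its expected profit when its bid function is $b$ and it bids truthfully. Let $S_b$ be the random bundle it receives. A contractor with bid function $b'$ can answer according to $b$, so

$$\pi(b')\ge\pi(b)+\mathbb E\big[b(S_b)-b'(S_b)\big]-r.\tag{4}$$

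We hide a random perturbation from the mechanism by concentration, as in Mirrokni et al. (2008). Combining such hiding with the incentives of one bidder goes back to Dobzinski (2011), and Dughmi and Vondrák (2011) iterate it over several levels. Here the iteration is a random walk through additive costs, which is what yields a sharp constant.

**Lemma 2.** *Let $c\in[\theta,1-\theta]^T$. Let $\xi$ have independent, finitely supported, mean-zero coordinates in $[-\gamma,\gamma]$, with $c+\xi\in[\theta,1-\theta]^T$. For $N$ large in terms of $\eta$ and $\gamma$,*

$$\mathbb E\,\pi(c+\xi)\le\pi(c)+4\delta N.$$

**Proof.** Since $b_\xi(S)\le(c+\xi)(S)+\delta N$, two applications of (4) give

$$\pi(c+\xi)\le\pi(b_\xi)+\delta N+r\le\pi(c)+\delta N+2r+\mathbb E\big[c(S_{b_\xi})-b_\xi(S_{b_\xi})\big].$$

It suffices to bound the average of the last term over $\xi$ by $\delta N$.

Fix the random choices of the mechanism and run it with bids $c$. List the bundles on which the contractor is questioned, together with the bundle it receives. These at most $Q+1$ bundles do not depend on $\xi$. If each satisfies $\xi(S)\ge-\delta N$, then by (3) the run with bids $b_\xi$ is identical, and $c$ and $b_\xi$ agree on the awarded bundle.

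By the inequality of Hoeffding (1963), a fixed bundle violates this condition with probability at most $\exp(-\delta^2N/2\gamma^2)$. So some listed bundle violates it with probability at most $2\exp(-\eta^6\gamma^2N/4)$. Since $c(S)-b_\xi(S)\le\gamma N$ always holds, the bound follows for large $N$. ∎

Moving a cost by a constant amount takes about $\gamma^{-2}$ random steps of size $\gamma$. As $\delta$ is much smaller than $\gamma^2$, the accumulated error remains small.

**Lemma 3.** *Let $c$ be a random vector in $[\theta,1-\theta]^T$ with independent coordinates, each taking at most two values. For $N$ as in Lemma 2,*

$$\mathbb E\,\pi(c)\le\pi(\mathbb Ec)+9\eta N.$$

**Proof.** Let $\alpha_x\le\beta_x$ be the values of $c_x$. Start at $y^0=\mathbb Ec$, and let $g_x^j=\min\{y_x^j-\alpha_x,\ \beta_x-y_x^j\}$. Obtain $y^{j+1}$ by adding $\pm\min\{\gamma,g_x^j\}$ to each coordinate, with independent fair signs. The coordinate stays in $[\alpha_x,\beta_x]$. After $J=\lceil(\gamma\eta)^{-2}\rceil$ steps, Lemma 2 gives

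$$\mathbb E\,\pi(y^J)\le\pi(y^0)+4\delta NJ\le\pi(y^0)+8\eta N.$$

Each coordinate is a martingale in $[0,1]$, so its expected squared steps sum to at most $1/4$. The size of step $j$ is at least $2\gamma g_x^j$, because $\gamma$ and $g_x^j$ are both at most $1/2$. Moreover, $g_x^j$ is a concave function of $y_x^j$, so $\mathbb Eg_x^j$ does not increase with $j$. Hence $4\gamma^2J(\mathbb Eg_x^J)^2\le1/4$, which gives $\mathbb Eg_x^J\le\eta/4$.

Round each $y_x^J$ independently to $\alpha_x$ or $\beta_x$, preserving its mean. The resulting vector has the distribution of $c$. Constant coordinates do not move, and any other coordinate moves in conditional expectation by

$$\frac{2(y_x^J-\alpha_x)(\beta_x-y_x^J)}{\beta_x-\alpha_x}\le2g_x^J.$$

By (4), the rounding raises the expected profit by at most $\eta N/2+r\le\eta N$. ∎

### 4.3 The cost of the allocation

Label the tasks independently. With probability $\theta$, a task joins a set $U$ of tasks that are remote from everyone. Otherwise, it joins one of $W_1,\dots,W_K$, chosen uniformly. Contractor $k$ is the additive contractor with

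$$c_x^k=\begin{cases}2\theta,&x\in W_k,\\1-2\theta,&x\notin W_k.\end{cases}$$

The bids of the other contractors do not distinguish $W_k$ from $U$. We show that contractor $k$ can receive a large share of $W_k$ only by receiving almost as large a share of $U$. The shares of $U$, however, sum to at most one.

**Lemma 4.** *For $N$ as in Lemma 2, the number $G=\sum_k|S_k\cap W_k|$ satisfies $\mathbb EG\le N/K+\theta N$.*

**Proof.** Fix $k$ and condition on the sets $W_j$, $j\ne k$. Each remaining task belongs to $W_k$ independently with a probability $\rho$ that satisfies

$$\frac{\rho}{1-\rho}=\frac{1-\theta}{K\theta},\qquad1-\rho\ge\theta.$$

Write $c=c^k$, let $\bar c$ be its conditional mean, and let $c^+=c+\theta(c-\bar c)$. The vector $c^+$ satisfies the assumptions of Lemma 3 and has mean $\bar c$. We have

$$\begin{aligned}
\mathbb E\,\pi(c^+)&\le\pi(\bar c)+9\eta N,\\
\mathbb E\,\pi(c)&\ge\pi(\bar c)-r,\\
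\mathbb E\,\pi(c^+)&\ge\mathbb E\,\pi(c)+\theta\,\mathbb E[\bar c(S_k)-c(S_k)]-r.
\end{aligned}$$

The first line is Lemma 3. The second is (4) with $b=\bar c$ and $b'=c$, since $S_{\bar c}$ is independent of $c$. The third is (4) with $b=c$ and $b'=c^+$. Together they give $\theta\,\mathbb E[\bar c(S_k)-c(S_k)]\le10\eta N$. On the other hand,

$$\bar c(S_k)-c(S_k)=(1-4\theta)\big[(1-\rho)|S_k\cap W_k|-\rho|S_k\cap U|\big].$$

Divide by $\theta(1-4\theta)(1-\rho)\ge\theta^2/2$ and remove the conditioning. This yields

$$\mathbb E|S_k\cap W_k|\le\frac{1-\theta}{K\theta}\,\mathbb E|S_k\cap U|+\frac{\theta N}{K}.$$

The bundles are disjoint and $\mathbb E|U|=\theta N$, so summing over $k$ proves the lemma. ∎

**Proof of Proposition 2.** By (1), the pre-committed routes cost at least $(1-2\theta)\sum_k|W_k|$, and the allocation adds at least $(1-2\theta)(N-G)$. Lemma 4 therefore gives

$$\mathbb EZ\ge(1-2\theta)(2-1/K-2\theta)N.\tag{5}$$

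A central planner can give $W_k$ to contractor $k$ and distribute $U$ arbitrarily. Each spoke then costs 1 to the contractor that serves it and $2\theta$ to each of the others. Hence, for every labeling,

$$Z^*\le(1+2K\theta)N.\tag{6}$$

Choose $\theta$ so small that the quotient of (5) and (6) is at least $2-1/K-\varepsilon$. Some labeling attains the average in (5), and it is the required instance. Since $C\gamma\le1$, all contractors used in the proof have $\ell(T)\le2N$. ∎

## 5. Extensions

### 5.1 The size of the speculative gain

Proposition 2 tolerates a speculative gain of $a\gamma^2N$. We now show that this order cannot be increased. The mechanism combines an exponential allocation rule, as in Huang and Kannan (2012), with the payments of Archer and Tardos (2001).

Fix $\tau>0$ and ask only for the single-task bids. Allocate each task $x$ independently, choosing contractor $k$ with probability proportional to $\exp(-b_k(\{x\})/\tau)$. Given the other bids for $x$, let $q(s)$ be a contractor's probability of winning it with bid $s$. A contractor that bids $\beta$ for $x$ is paid $\beta q(\beta)+\int_\beta^\infty q(s)\,ds$.

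**Proposition 3.** *For $\gamma$-additive contractors on the star, this mechanism uses $KN$ bids, has ratio at most $1+2\gamma+\tau\ln K$, and has speculative gain at most $\gamma^2N/(8\tau)$.*

**Proof.** The exponential distribution minimizes the expected bid minus $\tau$ times the entropy. So the expected winning bid for each task exceeds the lowest bid by at most $\tau\ln K$. The bid for a bundle $S$ differs from the sum of its single-task bids by at most $\gamma|S|$. Hence $\mathbb EZ\le Z^*+(2\gamma+\tau\ln K)N$, and the ratio follows from $Z^*\ge N$.

Suppose that a contractor bids $\beta'$ instead of $\beta$ for $x$, and let $\Delta_x=|q(\beta')-q(\beta)|$. The function $q$ is decreasing and $|q'|\le1/(4\tau)$. With additive costs, the contractor would lose

$$\int_\beta^{\beta'}\big(q(s)-q(\beta')\big)\,ds\ge2\tau\Delta_x^2.$$

The non-additive remainder $b(S)-\sum_{x\in S}b(\{x\})$ changes by at most $\gamma$ when one task is added. Since tasks are allocated independently, its expectation changes by at most $\gamma\sum_x\Delta_x$. The total gain is thus at most $\sum_x(\gamma\Delta_x-2\tau\Delta_x^2)\le\gamma^2N/(8\tau)$. ∎

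Fix $K$ and a target ratio strictly between 1 and $2-1/K$. For small $\gamma$ and large $N$, Propositions 2 and 3 show that the least speculative gain achievable on this class with polynomially many bids is $\Theta(\gamma^2N)$.

### 5.2 Overtime

Suppose that a route of length $\ell$ costs $\varphi(\ell)=\ell+\mu\max\{0,\ell-L\}$, where $L$ is the regular working day and $\mu\ge0$ is the overtime premium. Bids and total costs are now computed with $\varphi$. Service times remain zero, and overtime is not limited.

**Proposition 4.** *(i) For fixed $K\ge2$, $\mu$ and $\varepsilon>0$, a strategy-proof mechanism with ratio at most $2-1/K+\mu(1-1/K)-\varepsilon$ needs $2^{\Omega(N)}$ bids, already on the star with $L=N/K$.*

*(ii) In every metric with known depots, ratio $2+\mu$ is attainable without any bids.*

**Proof.** (i) Whenever a contractor of Section 4 has $\ell(\emptyset)<L$, add a pre-committed task at the end of a new road from the hub so that $\ell(\emptyset)=L$. All added travel is now overtime, so every bid is multiplied by $1+\mu$. After rescaling bids and payments, Lemma 4 applies.

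The total cost equals $1+\mu$ times the total length, minus $\mu N$. The expected total length under the mechanism is at least (5). The optimal total length is at most (6) plus the travel on the new roads, whose expectation is at most

$$\sum_k\mathbb E\max\{0,\ N/K-(1-2\theta)|W_k|\}\le3\theta N+\sqrt{KN}.$$

For small $\theta$ and large $N$, the quotient of the expected costs therefore exceeds $(1+\mu)(2-1/K)-\mu-\varepsilon$. Some instance has at least this ratio.

(ii) Let $y_k$ be the length of a shortest route through depot $k$ and $S_k$ alone. Choose the allocation that minimizes $\sum_k\varphi(y_k)$, and pay contractor $k$ the amount $(1+\mu)y_k$, which covers its added cost. Both $\sum_k\varphi(y_k)$ and $\sum_k\varphi(\ell_k(\emptyset))$ are at most $Z^*$. Since $\varphi$ is convex and $\varphi(2s)\le(2+\mu)\varphi(s)$,

$$\varphi(\ell_k(S_k))\le\varphi(\ell_k(\emptyset)+y_k)\le(1+\mu/2)\big[\varphi(\ell_k(\emptyset))+\varphi(y_k)\big].$$

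Summing over $k$ completes the proof. ∎

The two bounds meet as $K$ grows. With many contractors, subexponentially many strategy-proof bids thus give almost no worst-case advantage over ignoring the pre-committed tasks.

### 5.3 Combinatorial auctions

Call a monotone valuation with $v(\emptyset)=0$ *nearly additive* if any two marginal values of the same item are within a factor $1+\varepsilon$. For such bidders, single-item queries give a $(1+\varepsilon)$-approximation of the optimal welfare when incentives are ignored (Roughgarden et al. 2017, Proposition 4).

**Proposition 5.** *Fix $K\ge2$ and $\varepsilon>0$. A truthful-in-expectation auction of $N$ items that uses only value queries, and guarantees a fraction $1/K+\varepsilon$ of the optimal welfare for $K$ nearly additive bidders, needs $2^{\Omega(N)}$ queries.*

**Proof.** Associate the valuation $v(S)=|S|-b(S)$ with each bid function used in Lemmas 2–4. Its marginal values are at least $\theta$ and vary by at most $\gamma$, so it is nearly additive if $\gamma\le\varepsilon\theta$. Charging a price $p$ for $S$ gives the same utility as paying the contractor $|S|-p$.

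The proof of Lemma 4 requires only that the bundles be disjoint, so it applies even if items remain unsold. The expected welfare is at most $\mathbb EG+2\theta N\le(1/K+3\theta)N$, while the expected optimum is at least $(1-3\theta)N$. Choosing $\theta$ small proves the claim. ∎

The fraction $1/K$ is attained by selling all the items as one lot.

## 6. Conclusions and future research

For a fixed number of contractors, linear metric costs and an unlimited working day, the worst-case price of decentralization of strategy-proof mechanisms with subexponentially many bids has the threshold $(K-1)/(2K-1)$. For four contractors this is $3/7$. A number of bids independent of $N$ approaches the threshold, and exponentially many are needed to pass it by any constant.

The instances on which efficiency is lost are simple: awarding each task to its lowest bidder solves them optimally. The loss arises because the mechanism must also be strategy-proof for contractors whose costs are only slightly non-additive. This supports the decision of Avraham et al. to tolerate some speculation.

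Several questions remain open. The network of Lemma 1 is not Euclidean, and we do not determine the threshold in the plane. The lower bound survives a working-day limit of $2N$, which lets one contractor serve all the tasks, but we do not treat tight limits. With overtime, our bounds match only as $K$ grows. Finally, the lower bound does not cover negotiation at posted prices, and it would be interesting to know whether such a procedure can be strategy-proof and beat $2-1/K$ in every metric with polynomially many offers.
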